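\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\SL}{\mathrm{SL}(2,\mathbb{R})}
\newcommand{\Ls}{\Lambda_{\mathrm{sym}}}
\newcommand{\La}{\Lambda_{\mathrm{at}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Symmetry of the generalized Lyapunov exponent\\ for diffuse, compactly supported distributions on $\SL$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Lyapunov exponent $\Lambda(q)=\lim n^{-1}\ln\mean{|\Pi_nx|^q}$ of a product $\Pi_n$ of i.i.d.\ matrices of $\SL$ is expected to satisfy $\Lambda(q)=\Lambda(-2-q)$, but this relation sometimes fails. We study it for compactly supported distributions, without any smoothness assumption. We prove that the growth rate of $\sup_x\mean{|\Pi_nx|^q}$ is the larger of two terms: one has the symmetry, and the other is the contribution of the atoms of the direction of $\Pi_nx$. We call the distribution diffuse if, for some $n$ and all $x$, there are no such atoms. For a diffuse distribution generating an unbounded semigroup, the exponent exists and is symmetric for all $q$ and all $x$ if and only if the semigroup can make every vector arbitrarily short. In that case $\ln|\Pi_nx|$ obeys a full large deviation principle with a fluctuation relation. As an application, for the one-dimensional Anderson model with any bounded non-atomic distribution of the potential, all moments of order $\alpha\in(0,1)$ of the Green's function decay exponentially, and the integrated density of states is H\"older continuous of every order $\alpha<1$.
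\end{abstract}

\section{Introduction}

Since the work of Furstenberg \cite{Fur63}, Tutubalin \cite{Tut65} and Le Page \cite{LeP82}, the typical behaviour of a product
\[
\Pi_n=M_n\cdots M_1
\]
of independent matrices with a common distribution $\mu$ has been well understood (see \cite{BouLac85}). Atypical behaviour is described by the moments
\begin{equation}
Q_n(x;q)=\mean{|\Pi_nx|^q},\qquad |x|=1,
\end{equation}
where $\mean{\cdots}$ is the expectation. Their growth rate, when it exists, is the generalized Lyapunov exponent (GLE)
\begin{equation}\label{eq:GLE}
\Lambda(q)=\lim_{n\to\infty}\frac1n\ln Q_n(x;q).
\end{equation}
Negative values of $q$ probe the rare products which shorten the vector. In localisation theory they control the resonances, and hence the Green's function and the regularity of the integrated density of states (IDoS).

For the group $\SL$, Vanneste \cite{Van10} proposed the symmetry
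\begin{equation}\label{eq:sym}
\Lambda(q)=\Lambda(-2-q).
\end{equation}
It reflects the equivalence of two representations of the group \cite{ComTexTou19}. If $\Lambda$ is quadratic, it reduces to the equality of the mean and the variance of $\ln|\Pi_nx|$, known as single parameter scaling. Texier \cite[Section 8]{Tex20} observed that \eqref{eq:sym} fails for some subgroups and for the random shears of \cite{StuThi19}, and asked for its conditions of validity. He suggested that the failure is related to a drift which prevents the vector from returning near the origin.

Two situations are understood. The first is that of a regularising distribution. Relations of the type \eqref{eq:sym} are classical for non-degenerate diffusions \cite{BaxStr88}, and semigroups with non-empty interior are treated in \cite{San20}. The second is that of a general distribution and a restricted range of $q$. Under Furstenberg's hypotheses the transfer operator has a spectral gap for $q$ near $0$ \cite{LeP82} and for $q>0$ \cite{GuiLeP16}. Rush \cite{Rus26} recently extended the gap down to a threshold $q_c\in[-1,0)$. He expressed this threshold, and the H\"older exponent of the invariant measure, through an implicit large deviation rate. Since $q_c\geq-1$, this range never contains both $q$ and $-2-q$.

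The purpose of this article is to reach all real $q$ when $\mu$ does not regularise. The distributions we have in mind may be singular, carried by a set of dimension zero, and without any decay of their Fourier transform. We find that, on the exponential scale, the absence of atoms is enough to replace smoothness.

\subsection{Main results}

Throughout the article $\mu$ is a probability measure on $\SL$ with \emph{compact support}, and $\mathcal S$ is the semigroup generated by its support. We identify directions with unit vectors up to sign, write $g\cdot x$ for the direction of $gx$, and write $\D x$ for the uniform probability on directions. We set
\[
\Lambda_+(q)=\lim\frac1n\ln\sup_xQ_n(x;q),\quad
\Lambda_-(q)=\lim\frac1n\ln\inf_xQ_n(x;q),\quad
\Lambda_0(q)=\lim\frac1n\ln\mean{\|\Pi_n\|^q}.
\]
The limits exist by sub- or superadditivity. The number $\e^{\Lambda_+(q)}$ is the spectral radius of the transfer operator on continuous functions. The function
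\begin{equation}
\Ls(q)=\max\{\Lambda_0(q),\,\Lambda_0(-2-q)\}
\end{equation}
has the symmetry \eqref{eq:sym}.

Let $\mathcal A_n(x)$ be the set of matrices $g$ such that $g\cdot x$ is an atom of the distribution of $\Pi_n\cdot x$. The contribution of the atoms is
\[
A_n(q)=\sup_x\mean{|\Pi_nx|^q\,;\ \Pi_n\in\mathcal A_n(x)},\qquad
\La(q)=\limsup_{n\to\infty}\frac1n\ln A_n(q),
\]
where $\mean{\,\cdot\,;\mathcal E}$ is the expectation restricted to the event $\mathcal E$.

\begin{theorem}\label{th:1}
For every compactly supported $\mu$ and every real $q$,
\begin{equation}
\boxed{\Lambda_+(q)=\max\{\Ls(q),\,\La(q)\}}
\end{equation}
\end{theorem}

Thus only atoms can break the symmetry of the spectral radius. They can indeed do so: if $\mu$ gives weight $p$ to a matrix with eigenvalue $\e^{\chi}>1$, then $\La(-2)\geq\ln p+2\chi$, whereas $\Ls(-2)=0$. For a purely discrete $\mu$ we have $\La=\Lambda_+$, and the theorem gives no information.

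We call $\mu$ \emph{diffuse} if there is an $n$ such that $\Pro\{\Pi_n\cdot x=y\}=0$ for all directions $x,y$. The same then holds for all larger $n$, so that $\La=-\infty$. For such distributions the question of \cite{Tex20} is decided by the shrinking condition
\begin{equation}\label{eq:S}
\inf_{g\in\mathcal S}|gx|=0\quad\text{for every }x.\tag{S}
\end{equation}

\begin{theorem}\label{th:2}
Let $\mu$ be compactly supported and diffuse, with $\mathcal S$ unbounded.
\begin{enumerate}
\item[(a)] If \eqref{eq:S} holds, then for every real $q$ the limit \eqref{eq:GLE} exists uniformly in $x$, and
\[
\boxed{\Lambda(q)=\Ls(q)=\Lambda(-2-q)}
\]
Moreover, for every $x$, $n^{-1}\ln|\Pi_nx|$ satisfies the large deviation principle on $\mathbb R$ with rate function $\Phi(y)=\sup_q\{qy-\Ls(q)\}$, and $\Phi(-y)=\Phi(y)+2y$.
\item[(b)] If \eqref{eq:S} fails, there is an $x$ for which \eqref{eq:GLE} exists and equals $\Lambda_0(q)$ for all $q$. This function has the sign of $q$, so it violates \eqref{eq:sym}.
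\end{enumerate}
\end{theorem}

The large deviation principle for the norm $\|\Pi_n\|$ is due to Sert \cite{Ser19}. It does not see the half-line $y<0$, which is the new part here.

Guivarc'h \cite{Gui90} proved that the invariant measure on directions is H\"older regular with some positive exponent. In the diffuse case we obtain every exponent below one.

\begin{theorem}\label{th:3}
Let $\mu$ be compactly supported and diffuse, with $\mathcal S$ unbounded, and let $\nu$ be its invariant measure. For every $\alpha\in(0,1)$ there is a $C$ such that $\nu(\Gamma)\leq C|\Gamma|^\alpha$ for all arcs $\Gamma$.
\end{theorem}

Finally we consider the Anderson model $(H\psi)_j=\psi_{j+1}+\psi_{j-1}+V_j\psi_j$ on $\ell^2(\mathbb Z)$. Its transfer matrices at the real energy $E$ are
\begin{equation}\label{eq:transfer}
M_j=\begin{pmatrix}E-V_j&-1\\1&0\end{pmatrix},
\end{equation}
and we write $G(0,n;E)$ for its Green's function.

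\begin{theorem}\label{th:4}
Let the $V_j$ be i.i.d.\ and bounded, with a distribution $p$ that has no atoms. Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] We have $\mean{|G(0,n;E)|^\alpha}\leq C\e^{-c|n|}$ with $c>0$, uniformly for $E$ in a bounded set. For each $E$, $n^{-1}\ln\mean{|G(0,n;E)|^\alpha}\to\Lambda_0(-\alpha)$ as $n\to\infty$.
\item[(b)] The IDoS and the Lyapunov exponent are H\"older continuous of order $\alpha$ in $E$.
\item[(c)] The GLE exists and satisfies \eqref{eq:sym} for all $q$ and $x$ if and only if $\dist(E,\supp p)<2$.
\end{enumerate}
\end{theorem}

For general bounded disorder, Le Page \cite{LeP84} proved that the IDoS has some positive H\"older exponent. This exponent tends to one at weak disorder, away from special energies \cite{Bou12,HarVir17}. By Halperin's argument it is arbitrarily small for strong Bernoulli disorder \cite{SimTay85}, so the hypothesis on atoms cannot simply be dropped. The smoothness results of \cite{SimTay85,KleSpe90} require conditions on the Fourier transform of $p$ at infinity. The fractional moment bound of Aizenman and Molchanov \cite{AizMol93} requires $p$ to be H\"older continuous with an exponent larger than $\alpha$. Theorem~\ref{th:4} needs no modulus of continuity, and holds at every strength of the disorder.

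\subsection{Outline}

A non-atomic distribution contains arbitrarily many fair coin tosses, each of which changes the matrix by a tiny amount. Such a change becomes visible only after the vector has shrunk by a corresponding factor, so the toss can be postponed until then. If many tosses become visible together, the direction of the vector acquires an approximately Gaussian distribution. For a while, the moments then grow at the rate $\Ls$ of a uniform initial direction.

The idea of adding small perturbations made at different times and applying the Berry--Esseen theorem is that of the variance summation method of Kittle \cite{Kit25}. It is used in the proof by Kittle and Kogler of the exact overlaps conjecture \cite{KitKog26}, which was also proved in \cite{Ope26}. The extraction of coins from a general distribution appears in \cite{AGKW09}. The works \cite{Kit25,KitKog26,Ope26}, like the results on dimension and absolute continuity in \cite{HocSol17,PaiShm26}, concern typical points. Here the initial vector is arbitrary, and the relevant trajectories are exponentially rare. They could therefore select the times at which the tosses become visible. We show that they cannot prevent a positive fraction of the smoothing events, and that any positive fraction determines the exponent exactly.

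Section~\ref{sec:el} collects elementary facts. Section~\ref{sec:sample} describes the sampling of the product. Section~\ref{sec:count} counts the smoothing events and Section~\ref{sec:gain} estimates their effect. Theorems~\ref{th:1} and~\ref{th:2} are proved in Section~\ref{sec:sym}, and Theorems~\ref{th:3} and~\ref{th:4} in Section~\ref{sec:loc}. Section~\ref{sec:concl} lists open problems.

\section{Elementary properties}\label{sec:el}

We fix $B>1$ such that $1+2\|g\|^2\leq\e^B$ on $\supp\mu$. Recall that $\|g^{-1}\|=\|g\|$, and that $u\wedge v=\det(u,v)$ is invariant under the group. We often write $Q_n(x)$ for $Q_n(x;q)$.

\subsection{Average over the initial direction}

The map $y=g\cdot x$ satisfies $\D y=|gx|^{-2}\D x$ and $|g^{-1}y|=1/|gx|$. Since $g$ and $g^{-1}$ have the same singular values, $\int|gx|^q\D x$ is invariant under $q\to-2-q$. For $q>-1$ this integral is comparable to $\|g\|^q$. As $\Lambda_0$ is non-decreasing, we get
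\begin{equation}\label{eq:avg}
\lim_{n\to\infty}\frac1n\ln\int Q_n(x;q)\,\D x=\Ls(q),
\end{equation}
where the value $q=-1$ follows by continuity. The functions $\Lambda_0,\Lambda_\pm,\Ls$ vanish at $q=0$ and have Lipschitz constant at most $B/2$. For $q\geq0$ we have $\Lambda_+=\Lambda_0=\Ls$. For $q<0$,
\begin{equation}\label{eq:order}
\Lambda_0\leq\Lambda_-\leq\Ls\leq\Lambda_+,\qquad \mean{\|\Pi_n\|^q}\leq\e^{n\Lambda_0(q)},
\end{equation}
the last inequality by superadditivity.

If $\mu$ is diffuse, no finite set of directions is invariant. If moreover $\mathcal S$ is unbounded, Furstenberg's theory applies \cite[Part A, Chapters II and III]{BouLac85}: the invariant measure is unique, and $n^{-1}\mean{\ln|\Pi_nx|}$ converges to a positive limit uniformly in $x$. Hence $\sup_xQ_k(x;q)<1$ for some $k$ and all small $q<0$. With Jensen's inequality and monotonicity, this gives, under these hypotheses,
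\begin{equation}\label{eq:sign}
\Lambda_0(q)\text{ has the sign of }q.
\end{equation}

\subsection{Sensitivity of a trajectory}

\begin{lemma}\label{lem:clock}
Let $v_s=g_s\cdots g_1v_0$, with $g_j\in\supp\mu$ and $v_0\neq0$. For $j\leq s$,
\begin{equation}\label{eq:clock}
\|g_s\cdots g_{j+1}\|\leq\e^B\,|v_j|\,|v_s|\sum_{r=j}^s|v_r|^{-2}.
\end{equation}
If $g_j$ is replaced by $g_j(1+X)$, the new trajectory satisfies, for $s\geq j$,
\begin{equation}\label{eq:pert}
\frac{|v'_s-v_s|}{|v_s|}\leq\e^B\,\|X\|\,|v_{j-1}|^2\sum_{r\leq s}|v_r|^{-2},
\qquad v_s\wedge v_s'=v_{j-1}\wedge Xv_{j-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ be a unit vector and write $g_r\cdots g_{j+1}y=t_rv_r+t\,v_r^\perp/|v_r|^2$, where $\perp$ is the rotation by $\pi/2$. The coefficient $t=v_j\wedge y$ does not depend on $r$, and $|t|\leq|v_j|$. We have $|t_j|\leq|v_j|^{-1}$ and
\[
|t_r-t_{r-1}|\leq\frac{|t|\,\|g_r\|}{|v_{r-1}|\,|v_r|}\leq|v_j|\,\|g_r\|^2\,|v_r|^{-2}.
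\]
Summation gives \eqref{eq:clock}. Both parts of \eqref{eq:pert} follow from $v'_s-v_s=g_s\cdots g_jXv_{j-1}$.
\end{proof}

\subsection{Separating the atoms}

\begin{lemma}\label{lem:atoms}
Given $q$ and $\varepsilon>0$, there are a number $\kappa>0$ and Borel sets of matrices $\mathcal A(x)$, which depend measurably on $x$ and contain all atoms of $\mu$, with the following properties. For every $x$,
\begin{equation}\label{eq:rigid}
\mean{|M_1x|^q\,;\ M_1\in\mathcal A(x)}\leq2A_1(q).
\end{equation}
For every $x$ and every matrix $X$ with $\det(1+X)=1$ and $\|X\|\leq1$, the direction $y=M_1\cdot x$ satisfies
\begin{equation}\label{eq:loose}
\Pro\{M_1\notin\mathcal A(x),\ |y\wedge Xy|<\kappa\|X\|\}\leq2\varepsilon.
\end{equation}
If $A_1(q)=0$, the sets $\mathcal A(x)$ are empty.
\end{lemma}

\begin{proof}
Fix $x_0$. The distribution of $M_1\cdot x_0$, restricted to $M_1\notin\mathcal A_1(x_0)$, has no atoms. So for some $r>0$ it gives mass at most $\varepsilon$ to every arc of length $3r$. For $x$ near $x_0$ and all $g\in\supp\mu$, the direction $g\cdot x$ is within $r$ of $g\cdot x_0$, and $|gx|^q\leq2|gx_0|^q$. Cover the circle by finitely many such neighbourhoods, and put $\mathcal A(x)=\mathcal A_1(x_0)$ for the first one that contains $x$. This gives \eqref{eq:rigid}, and $\Pro\{M_1\notin\mathcal A(x),\,y\in\Gamma\}\leq\varepsilon$ for all sufficiently short arcs $\Gamma$.

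Since $\mathrm{tr}\,X=-\det X$, the traceless part of $X$ has norm at least $\|X\|/2$. As a function of the angle $\varphi$ of $y$, we therefore have $y\wedge Xy=t_0+t_1\cos(2\varphi-\varphi_0)$, with $|t_0|+|t_1|$ at least an absolute constant times $\|X\|$. The set where $|y\wedge Xy|<\kappa\|X\|$ is thus covered by two arcs of length $O(\sqrt\kappa)$.
\end{proof}

\section{Sampling the product with postponed tosses}\label{sec:sample}

\subsection{Parameters}

In Sections~\ref{sec:sample} to~\ref{sec:gain} we fix $q<0$ and a number $\Delta\in(0,|q|B]$, which will be a gap between two exponents. We put
\begin{equation}\label{eq:par}
a=\frac{\Delta}{2|q|},\qquad\beta=\frac a{8B},\qquad\theta=\min\Big\{\frac12,\frac a4\Big\},\qquad C_\theta=1+\frac{1+\ln(1/\theta)}\theta.
\end{equation}
We choose $\varepsilon>0$ and $d>0$, with $1/d$ an integer, so small that
\begin{equation}\label{eq:epsd}
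2\,(9\varepsilon)^{\beta/8}\leq\e^{-|q|B},\qquad
2^{1+3B}(2B+3)\Big(\frac{32\,\e\,BC_\theta d}{\beta}\Big)^{\beta/2}\leq\e^{-|q|B},
\end{equation}
and take $\kappa$ and $\mathcal A(x)$ from Lemma~\ref{lem:atoms}. We then introduce a large integer $R$, which is a fourth power, and put
\[
b=\lceil3\ln R\rceil,\qquad L=b/d,\qquad K=\lceil32RB/\beta\rceil.
\]
The length $n$ is taken large last. It is essential that $d$ does not depend on $R$.

\subsection{The digits of a matrix}

Let $\delta_1=\theta^2\e^{-3L}/2$ and draw $g^0$ from $\mu$. For $i=1,\dots,K$, we define $g^i$ and $\delta_{i+1}$ as follows. Partition $\supp\mu$ into finitely many Borel cells such that $\|g^{-1}g'-1\|\leq\delta_i$ within each cell, and such that each cell either consists of atoms of $\mu$ or contains none. Draw $g'$ from $\mu$ conditioned on the cell of $g^{i-1}$, toss an independent fair coin $\xi_i\in\{0,1\}$, and put
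\[
X_i=(g^{i-1})^{-1}g'-1,\qquad g^i=g^{i-1}(1+\xi_iX_i).
\]
Each $g^i$ has distribution $\mu$. If $g^0$ is not an atom, then $X_i\neq0$ almost surely. We can therefore choose a constant $0<\delta_{i+1}\leq\delta_i/2$ such that
\begin{equation}\label{eq:sep}
\Pro\{g^0\text{ is not an atom},\ \|X_i\|<\e^{2L}\delta_{i+1}\}\leq\varepsilon/K.
\end{equation}
We call $(X_i,\xi_i)$ the $i$-th \emph{digit}. Let $\omega_j=(g_j^0,(X_{j,i},\xi_{j,i})_{i\leq K})$, $j\geq1$, be independent copies of this collection.

\subsection{The procedure}

Fix $n$ and a unit vector $x$. We reveal the $\omega_j$ gradually. At each stage, the steps drawn so far have \emph{current values} $g_j$, which define the current trajectory $v_s=g_s\cdots g_1x$. To draw step $s$ means to set $g_s=g_s^0$. At that moment we record $w_s=v_s$, starting from $w_0=x$. Current values will be modified later, but recorded vectors never are. We define the \emph{clock} and its passage times by
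\[
\tau_s=\sum_{r=0}^s|w_r|^{-2},\qquad T_k=\min\{s:\tau_s\geq\e^{kL}\}.
\]
Thus $T_0=0$. \emph{Epoch} $k$ consists of the steps $T_k<s\leq T_{k+1}$. Its \emph{window} is the set of integers $\mathcal W_k=\{kL+b,\dots,(k+1)L-1\}$.

Step $j$ is \emph{rigid} if $g_j^0\in\mathcal A(y)$, where $y$ is the direction of $v_{j-1}$ when step $j$ is drawn. It is \emph{active} if $|w_{j-1}|^{-2}\geq\theta\tau_{j-1}$. Note that
\begin{equation}\label{eq:active}
\tau_{j-1}\leq(1-\theta)\,\tau_{j'-1}\quad\text{for active steps }j<j'.
\end{equation}
Only the digits of active steps are used. The \emph{size} of the digit $(j,i)$ is $\|X_{j,i}\|\,|w_{j-1}|^2$, and its \emph{level} is $\lfloor-\ln(\text{size})\rfloor$, which is infinite if the size vanishes. The digit is \emph{proper} if
\begin{equation}\label{eq:proper}
\|X_{j,i}\|\geq\e^{2L}\delta_{i+1}\qquad\text{and}\qquad|w_{j-1}\wedge X_{j,i}w_{j-1}|\geq\kappa\|X_{j,i}\|\,|w_{j-1}|^2.
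\end{equation}

There are two operations on a digit $(j,i)$.
\begin{itemize}
\item To \emph{open} it, look at $X_{j,i}$. If the digit is proper, its level lies in a window, and fewer than $R$ digits have been stored at that level, then \emph{store} it without looking at its coin. Otherwise toss it at once.
\item To \emph{toss} it, look at $\xi_{j,i}$, replace $g_j$ by $g_j(1+\xi_{j,i}X_{j,i})$, and open the digit $(j,i+1)$ if $i<K$.
\end{itemize}
Each step has at most one stored digit at any time.

Within an epoch we only draw steps. At each time $T_k<n$ with $k\geq1$ we make \emph{pause} $k$. We first open the first digit of each active step of epoch $k-1$. We then toss all the digits stored at levels in $\mathcal W_k$. If one of these levels holds $R$ digits, epoch $k$ is called \emph{rich}; we then select the lowest such level and toss its $R$ digits last. Any fixed rule decides the remaining order. Epoch $0$ is not rich.

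Let $k_*$ be the epoch of step $n$. After this step we make a final pause, numbered $k_*+1$, in which all the remaining digits of active steps are opened and tossed. The time $T_{k_*+1}\geq n$, possibly infinite, is defined as if we had kept drawing.

Epoch $k$ is \emph{successful} if it is rich and $T_{k+1}\leq\min\{n,T_k+L^2\}$. We write $N$ for the number of successful epochs.

\subsection{Stability}

\begin{lemma}\label{lem:stab}
For large $R$ the following statements hold.
\begin{enumerate}
\item[(i)] A digit opened in pause $k$ has level at least $(k+2)L$.
\item[(ii)] At every stage $|v_s-w_s|\leq\zeta|w_s|$, where $\zeta=20\,\e^{2B}R^{-2}$. Moreover $\tau_s\leq\e^B\tau_{s-1}$ and $\big|\ln|w_s|^2-\ln|w_{s-1}|^2\big|\leq B$.
\item[(iii)] The final values of $g_1,\dots,g_n$ are independent with distribution $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $k$. By the induction hypothesis, the digits in store at the start of pause $k$ have levels at least $kL+b$. Their total size is therefore at most $2R\,\e^{-kL-b}\leq2R^{-2}\e^{-kL}$. By \eqref{eq:proper}, each digit that follows a stored digit in the same step is smaller by a factor $\e^{-2L}$ at least, and their sum is smaller by a factor $2\e^{-2L}$. For the active steps of epoch $k-1$, \eqref{eq:active} gives $\sum_j|w_{j-1}|^2\leq\theta^{-2}\e^{-(k-1)L}$. All their digits together thus have size at most $\e^{-(k+2)L}$. This proves (i). It also shows that the digits tossed in pause $k$ have total size at most $5R^{-2}\e^{-kL}$.

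(ii) Take $R$ so large that $\zeta\leq1/10$, and use induction on the operations. As long as the first inequality holds, the other two follow from $w_s=g_s^0v_{s-1}$ and the definition of $B$. By \eqref{eq:pert}, a toss moves $v_s$ by at most $2\e^B\tau_s|w_s|$ times the size of the digit. If $s$ is in epoch $k_0-1$, then $\tau_s\leq\e^{B+k_0L}$, and only the pauses $k\geq k_0$ come after the recording of $w_s$. The total displacement is at most
\[
2\e^{2B+k_0L}\,|w_s|\sum_{k\geq k_0}5R^{-2}\e^{-kL}\leq\zeta|w_s|.
\]

(iii) The final value of $g_j$ is $g_j^K$ if step $j$ is active, and $g_j^0$ otherwise. Activity is a function of $\omega_1,\dots,\omega_{j-1}$. So the final value is a function of $\omega_1,\dots,\omega_j$, and its conditional distribution given $\omega_1,\dots,\omega_{j-1}$ is $\mu$.
\end{proof}

From now on we realise $\Pi_n$ as the product of the final values.

\section{Counting the successful epochs}\label{sec:count}

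\begin{proposition}\label{prop:count}
Let $R$ be large. For all sufficiently large $n$, uniformly in $x$,
\[
\mean{|\Pi_nx|^q\,;\ N<dn/L\text{ and at most }\beta n\text{ steps are rigid}}\leq C\,\e^{n(\Lambda_0(q)+\Delta/2)},
\]
where $C$ depends only on $q$ and $B$.
\end{proposition}

\begin{proof}
\emph{Slow clock.} By \eqref{eq:clock} and Lemma~\ref{lem:stab}, $\|\Pi_n\|\leq2\e^B\tau_n|\Pi_nx|$. With \eqref{eq:order}, this shows that the event $\tau_n\leq\e^{an}$ contributes at most $C\e^{n(\Lambda_0+\Delta/2)}$.

It remains to consider the event $\mathcal B$ that $\tau_n>\e^{an}$, $N<dn/L$, and at most $\beta n$ steps are rigid. We will show that
\begin{equation}\label{eq:PB}
\Pro(\mathcal B)\leq2\e^{-|q|Bn}.
\end{equation}
This suffices, because $|\Pi_nx|^q\leq\e^{|q|Bn/2}$ and $\Lambda_0\geq-|q|B/2$.

\emph{Useful steps.} Call step $j\geq2$ \emph{useful} if it is active and neither $j-1$ nor $j$ is rigid. The increment $\ln(\tau_s/\tau_{s-1})$ is always at most $B$, and is at most $2\theta\leq a/2$ when $|w_s|^{-2}<\theta\tau_s$. On $\mathcal B$ there are therefore at least $4\beta n-1$ active steps $2\leq j\leq n$, and at least $\beta n$ useful ones.

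Call step $j\geq2$ \emph{spoiled} if neither $j-1$ nor $j$ is rigid, and either the first condition in \eqref{eq:proper} fails for some $i$, or the second fails for more than $K/4$ values of $i$. This event depends on $\omega_1,\dots,\omega_j$. Condition on $\omega_1,\dots,\omega_{j-2}$. The first alternative has probability at most $\varepsilon$ by \eqref{eq:sep}. For the second, condition also on $\omega_j$ and apply \eqref{eq:loose} to $g^0_{j-1}$; Markov's inequality gives the bound $8\varepsilon$.

If there are $\beta n/4$ or more spoiled steps, at least $\beta n/8$ of them have the same parity. This has probability at most $2^n(9\varepsilon)^{\beta n/8}\leq\e^{-|q|Bn}$. On the rest of $\mathcal B$, at least $3\beta n/4$ active steps each have at least $3K/4$ proper digits.

\emph{Most digits occupy few levels.} Call a level \emph{ordinary} if it lies in the window of an epoch $k\leq k_*$ which is not rich. By Lemma~\ref{lem:stab}(i), a proper digit with such a level was opened before pause $k$. It was then stored, since that level never filled up. So each ordinary level is the level of fewer than $R$ proper digits. Since $k_*L\leq Bn$, at most $2RBn$ proper digits have ordinary levels when $n$ is large. By the choice of $K$, at most $\beta n/4$ steps have more than $K/4$ such digits.

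All proper digits have levels in $[0,(k_*+1)L+\ln(1/\delta_{K+1})]$. Let $\mathcal L$ be the set of integers in this interval which are not ordinary. There are at most $N+n/L^2+1$ rich epochs. Since $b/L=d$ and $1/L\leq d$, we obtain on $\mathcal B$
\[
\#\mathcal L\leq(k_*+1)\,b+L\,(N+n/L^2+1)+O(1)\leq(B+2)\,dn+O(1)\leq4Bdn,
\]
where $O(1)$ is independent of $n$ and $x$. We conclude that at least $\beta n/2$ active steps each have at least $K/2$ digits with levels in $\mathcal L$.

\emph{This is very unlikely.} Put
\[
D_j=\lfloor-\ln|w_{j-1}|^2\rfloor,\qquad O_{j,i}=\lfloor-\ln\|X_{j,i}\|\rfloor,\qquad\mathcal L'=\mathcal L\cup(\mathcal L-1).
\]
If the level of $(j,i)$ is in $\mathcal L$, then $D_j+O_{j,i}\in\mathcal L'$. For an active step, $\ln\tau_{j-1}+\ln\theta-1<D_j\leq\ln\tau_{j-1}$. By \eqref{eq:active}, each integer is therefore the value of $D_j$ for at most $C_\theta$ active steps.

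We take a union bound over the set of active steps, the sequence $(D_j)$ and the set $\mathcal L'$. We have $D_1=0$, $|D_{j+1}-D_j|\leq B+1$ and $\mathcal L'\subset[-1,2Bn]$. So there are at most $2^n(2B+3)^n2^{3Bn}$ possibilities. Fix one of them, with multiplicities at most $C_\theta$ and $\#\mathcal L'\leq8Bdn$, and regard it as deterministic. For $j$ in the chosen set of steps, consider the events
\[
\mathcal E_j=\{D_j+O_{j,i}\in\mathcal L'\text{ for at least }K/2\text{ values of }i\}.
\]
They are independent, since $\mathcal E_j$ depends only on $\omega_j$. The $\omega_j$ are identically distributed, so
\[
\sum_j\Pro(\mathcal E_j)\leq\frac2K\sum_{i=1}^K\mean{\#\{j:D_j+O_{1,i}\in\mathcal L'\}}\leq2C_\theta\,\#\mathcal L'\leq16BC_\theta dn.
\]
The probability that at least $r=\lceil\beta n/2\rceil$ of them occur is at most
\[
\frac{(16BC_\theta dn)^r}{r!}\leq\Big(\frac{32\,\e\,BC_\theta d}{\beta}\Big)^{\beta n/2}.
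\]
By \eqref{eq:epsd}, the union bound is at most $\e^{-|q|Bn}$. This proves \eqref{eq:PB}.
\end{proof}

\section{The effect of a successful epoch}\label{sec:gain}

For the lower bound we need to know that all arcs are comparable: there is a $C$ such that, for all $m$ and all arcs of length $|\Gamma|\leq1/2$,
\begin{equation}\label{eq:cover}
\int_\Gamma Q_m(x)\,\D x\geq|\Gamma|^{C}\int Q_m(x)\,\D x.
\end{equation}
Appendix~\ref{app} shows that this holds when $\mu$ is diffuse and satisfies \eqref{eq:S}.

\begin{proposition}\label{prop:gain}
Put $c_1=\Delta/(24B)$.
\begin{enumerate}
\item[(a)] If $\lambda>\Lambda_+(q)$ and $\lambda\geq\Ls(q)+\Delta$, then $\mean{|\Pi_nx|^qR^{c_1N}}\leq C^{1+n/L}\,\e^{\lambda n}$.
\item[(b)] If $\lambda<\Lambda_-(q)$, $\lambda\leq\Ls(q)-\Delta$ and \eqref{eq:cover} holds, then $\mean{|\Pi_nx|^qR^{-c_1N}}\geq C^{-1-n/L}\,\e^{\lambda n}$.
\end{enumerate}
For given $\lambda$, these bounds hold for all large $R$, with $C$ independent of $R$, $n$ and $x$.
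\end{proposition}

The rest of this section is the proof. The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, may depend on $\mu,q,\Delta,\lambda$, but not on $R,n,x$ or the epoch.

\subsection{Reduction to one epoch}

Choose $k_0$ such that $\sup_xQ_{k_0}\leq\e^{\lambda k_0}$ in case (a), or $\inf_xQ_{k_0}\geq\e^{\lambda k_0}$ in case (b). Put
\[
F(v)=\sum_{k=0}^{k_0-1}\e^{-\lambda k}\mean{|\Pi_kv|^q}\asymp|v|^q.
\]
Then $\e^{-\lambda}\mean{F(M_1v)}-F(v)=\e^{-\lambda k_0}\mean{|\Pi_{k_0}v|^q}-|v|^q$. Hence $\e^{-\lambda s}F(\Pi_sv)$ is a supermartingale in case (a) and a submartingale in case (b).

Consider an epoch $k$ with $T_k<n$. Let $u'$ be the current vector $v_{T_k}$ at the end of pause $k$, with $u'=x$ if $k=0$. Put $P_s=g^0_{T_k+s}\cdots g^0_{T_k+1}$. This is a product of i.i.d.\ matrices with distribution $\mu$, independent of everything revealed so far. Let $t=n-T_k$ and $U=\min\{T_{k+1}-T_k,\,t\}$, so that $w_{T_k+U}=P_Uu'$. Let $\chi$ be the indicator of success. We will prove that, conditionally on the information available before the pause,
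\begin{equation}\label{eq:one}
\begin{aligned}
\mean{R^{c_1\chi}\,\e^{-\lambda U}F(P_Uu')}&\leq C\,F(w_{T_k})&&\text{in case (a)},\\
\mean{R^{-c_1\chi}\,\e^{-\lambda U}F(P_Uu')}&\geq c\,F(w_{T_k})&&\text{in case (b)}.
\end{aligned}
\end{equation}
There are at most $1+Bn/L$ epochs, and $F(w_n)\asymp|\Pi_nx|^q$. So the proposition follows by iterating \eqref{eq:one}.

If the epoch is not rich, then $\chi=0$. In that case \eqref{eq:one} follows from optional stopping at the bounded time $U$, since $F(u')\asymp F(w_{T_k})$.

\subsection{The Gaussian spread}

Suppose that the epoch is rich, with selected level $\ell\in\mathcal W_k$. Condition on everything revealed before its $R$ digits are tossed, and let $u$ be the current vector $v_{T_k}$ at that moment. The $R$ coins, which we renumber $\xi_1,\dots,\xi_R$, are still independent and fair. Let $y_1,\dots,y_R$ be the corresponding numbers $w_{j-1}\wedge X_{j,i}w_{j-1}$. They are known, and $\kappa\e^{-\ell-1}\leq|y_r|\leq\e^{-\ell}$.

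Let $u(z)$ be the vector $u$ rotated by the angle $z/|u|^2$. Define $Z$ by the requirement that $Z/|u|^2$ is the angle from $u$ to $u'$. Then $u'=(1+O(\zeta))\,u(Z)$.

By \eqref{eq:pert} and Lemma~\ref{lem:stab}(ii), the $r$-th toss turns $v_{T_k}$ by the angle $|u|^{-2}(\xi_ry_r+O(\zeta\e^{-\ell}))$. The further tosses that it triggers in the same step contribute $|u|^{-2}O(\e^{-2L-\ell})$. Adding the angles gives
\[
Z=\sum_{r=1}^R\xi_ry_r+O(\e^{-\ell}/R).
\]
Put $\sigma=R^{1/2}\e^{-\ell}$ and $z_0=\frac12\sum_ry_r$. The sum has mean $z_0$ and standard deviation between $c\sigma$ and $\sigma/2$. By the Berry--Esseen theorem, its distribution function differs from the Gaussian one by $O(R^{-1/2})$. Let $I_0$ be the interval of length $\sigma$ centred at $z_0$. For intervals $J$ of length $\sigma R^{-1/4}$ we deduce
\begin{equation}\label{eq:BE}
\Pro\{Z\in J\}\leq CR^{-1/4},\qquad\text{and}\qquad\Pro\{Z\in J\}\geq cR^{-1/4}\ \text{ if }J\subset I_0.
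\end{equation}
Chebyshev's inequality gives
\begin{equation}\label{eq:tail}
\Pro\{|Z-z_0|>R^{c_1}\sigma\}\leq R^{-2c_1}.
\end{equation}

\subsection{Amplification of the spread}

Fix an interval $I$ of length $\sigma$ with centre $\bar z$. Define a reference trajectory and a stopping time by
\[
\bar u_s=P_su(\bar z),\qquad S=\min\{s:\sigma|\bar u_s|^{-2}\geq L^{-3}\}.
\]
Both are independent of $Z$. Since $\ell\geq kL+b$, we have $\sigma\tau_{T_k}\leq\e^BR^{-5/2}$. Recall that $L\asymp\ln R$. Hence $S\geq1$, and $\sigma|\bar u_s|^{-2}\leq\e^BL^{-3}$ for $s\leq S$. For $z\in I$ we have $|u(z)-u(\bar z)|\leq\sigma/|u|$, so \eqref{eq:clock} gives
\begin{equation}\label{eq:dist}
|P_su(z)-\bar u_s|\leq CL^{-1}|\bar u_s|\qquad\text{for }z\in I,\ s\leq\min\{S,L^2\}.
\end{equation}

Put $m=\lfloor\ln R/(4B)\rfloor$, so that $\e^{Bm}\leq R^{1/4}$ and $\e^{m\Delta/2}\asymp R^{3c_1}$. Suppose that $Z\in I$. By \eqref{eq:dist}, after $\min\{S,L^2\}$ steps the clock is at most $\tau_{T_k}+C/(L\sigma)\leq1/\sigma$. After $m$ more steps it is at most $R^{1/4}/\sigma<\e^\ell<\e^{(k+1)L}$. Therefore
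\[
T_{k+1}-T_k>\min\{S,L^2\}+m.
\]
Define $S'=\min\{S,L^2,t\}$ and the event $\mathcal E=\{S\leq L^2,\ S+m\leq t\}$, which is decided at time $S'$. We have shown that, on $\{Z\in I\}$,
\begin{equation}\label{eq:times}
U\geq S',\qquad U\geq S+m\ \text{ on }\mathcal E,\qquad\chi=0\ \text{ outside }\mathcal E.
\end{equation}

On $\mathcal E$, the angle of $P_Su(z)$ has derivative $|P_Su(z)|^{-2}\asymp L^{-3}/\sigma$ for $z\in I$. So $I$ is mapped with bounded distortion onto an arc $\Gamma$ with $|\Gamma|\asymp L^{-3}$. The function $\ln Q_m$ has Lipschitz constant at most $|q|\e^{Bm}\leq|q|R^{1/4}$. If we cut $I$ into $R^{1/4}$ equal intervals, $Q_m$ therefore varies by a bounded factor on the image of each.

We now average over $Z$ and over the $m$ steps that follow $S$. By \eqref{eq:BE}, on $\mathcal E$,
\begin{equation}\label{eq:key}
\mean{\mathbf 1_{Z\in I}\,\e^{-\lambda(S+m)}F(P_{S+m}u')\ \Big|\ P_1,\dots,P_S}
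\leq C\,\e^{-\lambda S}F(\bar u_S)\,\rho,
\qquad\rho=\frac{\e^{-\lambda m}}{|\Gamma|}\int_\Gamma Q_m\,\D x.
\end{equation}
For $I=I_0$, the reverse inequality holds with $c$ in place of $C$.

\subsection{The two bounds}

\emph{Case (a).} By \eqref{eq:avg}, $\rho\leq CL^3\e^{-m\Delta/2}\leq R^{-2c_1}$ for large $R$. Use \eqref{eq:times} and optional stopping between $S+m$ and $U$, then \eqref{eq:key}, and finally optional stopping for the reference trajectory. This gives
\[
\mean{\e^{-\lambda U}F(P_Uu')\,;\ Z\in I,\ \chi=1}\leq CR^{-2c_1}\mean{\e^{-\lambda S'}F(\bar u_{S'})}\leq CR^{-2c_1}F(u).
\]
The range $|Z-z_0|\leq R^{c_1}\sigma$ is covered by at most $3R^{c_1}$ intervals $I$. By \eqref{eq:tail} and optional stopping, its complement contributes at most $CR^{-2c_1}F(u)$. So the event $\chi=1$ contributes at most $CR^{-c_1}F(u)$ in total. The event $\chi=0$ contributes at most $CF(u)$. This proves \eqref{eq:one}.

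\emph{Case (b).} Take $I=I_0$ and discard the event $Z\notin I_0$. By \eqref{eq:cover} and \eqref{eq:avg}, $\rho\geq L^{-C}\e^{m\Delta/2}\geq R^{c_1}$ for large $R$. On $\mathcal E$, we bound $R^{-c_1\chi}$ below by $R^{-c_1}$, stop at $S+m$, and use the reverse of \eqref{eq:key}. Outside $\mathcal E$ we have $\chi=0$; there we stop at $S'$, and use \eqref{eq:dist} and $\Pro\{Z\in I_0\}\geq c$. Since $S=S'$ on $\mathcal E$, the two contributions add up to at least
\[
c\mean{\e^{-\lambda S'}F(\bar u_{S'})}\geq c\,F(\bar u_0)\asymp F(w_{T_k}).
\]
This proves \eqref{eq:one}, and completes the proof of Proposition~\ref{prop:gain}.\qed

\section{The symmetry}\label{sec:sym}

For large $R$ we have $L\leq4\ln R/d$. Consequently
\begin{equation}\label{eq:rate}
N\geq dn/L\quad\Longrightarrow\quad R^{c_1N}\geq\e^{2\eta n},\qquad\text{where }\eta=c_1d^2/8.
\end{equation}
The rate $\eta$ depends neither on $R$ nor on $\lambda$, whereas the loss $(\ln C)/L$ in Proposition~\ref{prop:gain} tends to zero as $R\to\infty$.

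We will also replace $\mu$ by the distribution of $\Pi_p$, for a suitable integer $p$. This multiplies $\Lambda_0$, $\Lambda_\pm$ and $\Ls$ by $p$, turns $A_p$ into $A_1$, and allows us to replace $B$ by $pB$. If $\Delta$ is also multiplied by $p$, the number $\beta$ in \eqref{eq:par} does not change.

\subsection{The spectral radius: proof of Theorem~\ref{th:1}}

The inequality $\Lambda_+\geq\max\{\Ls,\La\}$ follows from \eqref{eq:avg} and the definitions. We already know that equality holds for $q\geq0$. Let $q<0$, and suppose that
\[
\Delta=\Lambda_+(q)-\max\{\Ls(q),\La(q)\}>0.
\]
As $p\to\infty$, we have $\sup_xQ_p=\e^{p\Lambda_++o(p)}$ and $A_p\leq\e^{p(\Lambda_+-\Delta)+o(p)}$. After passing to a large $p$, we may therefore assume that $\bar Q=\sup_xQ_1$ satisfies
\[
2A_1\leq\bar Q,\qquad4\bar Q\,(2A_1/\bar Q)^\beta\leq\e^{\Lambda_+-1}.
\]
Take $\lambda=\Lambda_++\eta$. Then take $R$ so large that the constant of Proposition~\ref{prop:gain}(a) satisfies $(\ln C)/L\leq\eta/2$, and that $(1-\zeta)^q\leq2$. We bound $Q_n(x)$ by the sum of three contributions.

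\begin{itemize}
\item \emph{More than $\beta n$ rigid steps.} We have $|w_s|^q\leq2|w_{s-1}|^q|g_s^0y|^q$, where $y$ is the direction of $v_{s-1}$ when step $s$ is drawn. Sum over the at most $2^n$ choices of $\lceil\beta n\rceil$ rigid steps, and apply \eqref{eq:rigid} at each of them. The contribution is at most $2\,(4\bar Q)^n(2A_1/\bar Q)^{\beta n}\leq2\e^{n(\Lambda_+-1)}$.
\item \emph{At most $\beta n$ rigid steps, and $N<dn/L$.} By Proposition~\ref{prop:count} and $\Lambda_0\leq\Ls$, the contribution is $O(\e^{n(\Lambda_+-\Delta/2)})$.
\item \emph{$N\geq dn/L$.} By Proposition~\ref{prop:gain}(a) and \eqref{eq:rate}, the contribution is $O(\e^{n(\Lambda_+-\eta/2)})$.
\end{itemize}
These bounds are uniform in $x$, and contradict the definition of $\Lambda_+$.\qed

\subsection{Every initial vector: proof of Theorem~\ref{th:2}}

We begin with (b). If \eqref{eq:S} fails at $x$, then $|\Pi_sx|\geq c$ for all $s$. By \eqref{eq:clock}, $|\Pi_nx|\leq\|\Pi_n\|\leq Cn|\Pi_nx|$. So the GLE at $x$ equals $\Lambda_0$, and \eqref{eq:sign} applies.

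Now assume \eqref{eq:S}. Theorem~\ref{th:1} gives $\Lambda_+=\Ls$, and we must show that $\Lambda_-=\Ls$. Let $p$ be such that $\Pi_p\cdot x$ has no atoms for any $x$.

\emph{Positive $q$.} The function $\mean{|g\Pi_px|^q}$ is continuous and positive on the compact set of pairs $(g,x)$, where $g$ is a real matrix of norm one and $|x|=1$. Hence $Q_{n+p}(x)\geq c\mean{\|\Pi_n\|^q}$, and $\Lambda_-=\Lambda_0=\Ls$.

\emph{A dichotomy for negative $q$.} We claim that $\Lambda_-(q)$ equals either $\Lambda_0(q)$ or $\Ls(q)$. Pass to the distribution of $\Pi_p$. Then no step is rigid, and \eqref{eq:cover} still holds. By \eqref{eq:order}, if the claim fails then
\[
\Delta=\min\{\Lambda_--\Lambda_0,\ \Ls-\Lambda_-\}>0.
\]
Put $\eta'=\min\{\eta,\Delta/4\}$ and $\lambda=\Lambda_--\eta'$. Take $R$ so large that the constant of Proposition~\ref{prop:gain}(b) satisfies $(\ln C)/L\leq\eta'/2$. Propositions~\ref{prop:count} and~\ref{prop:gain}(b), together with \eqref{eq:rate}, give for large $n$ and all $x$
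\[
c\,\e^{n(\Lambda_--3\eta'/2)}\leq\mean{|\Pi_nx|^qR^{-c_1N}}\leq C\,\e^{n(\Lambda_--\Delta/2)}+\e^{-2\eta n}\,Q_n(x).
\]
The first term on the right is negligible compared with the left-hand side. Thus $\inf_xQ_n(x)\geq c\,\e^{n(\Lambda_-+\eta/2)}$, which contradicts the definition of $\Lambda_-$.

\emph{Selection of the branch.} Since $\Lambda_0$ is non-decreasing, the set of $q<0$ where $\Lambda_0(q)<\Ls(q)$ is an interval. By \eqref{eq:sign} it contains $(-\infty,-2]$. By continuity, the same branch of the dichotomy holds on the whole interval.

By \eqref{eq:S} and compactness, there are $k_0$ and $p_0>0$ such that, for each $x$,
\[
\Pro\{|\Pi_kx|\leq1/2\}\geq p_0\quad\text{for some }k\leq k_0.
\]
Iterating this, we get $|\Pi_nx|\leq C\,2^{-n/k_0}$ with probability at least $p_0^n$. Hence $\Lambda_-(q)\geq\ln p_0+|q|(\ln2)/k_0$. For very negative $q$ this is positive, and so exceeds $\Lambda_0(q)$. Therefore $\Lambda_-=\Ls$ on the interval. At the other negative $q$, the equality follows from \eqref{eq:order}.

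\emph{Large deviations.} The upper bound is that of the G\"artner--Ellis theorem \cite{DemZei98}. For the lower bound, define
\[
J(y)=\lim_{\epsilon\to0}\limsup_{n\to\infty}\ -\frac1n\ln\inf_x\Pro\Big\{\Big|\frac1n\ln|\Pi_nx|-y\Big|<\epsilon\Big\}.
\]
This function is lower semicontinuous. It is convex by the Markov property, since we can concatenate two products. It suffices to prove that $J\leq\Phi$.

Let the convex function $\Ls$ be differentiable at $q$, with derivative $y$. Chebyshev's inequality at nearby values of $q$ shows that the event in the definition of $J(y)$ carries all but an exponentially small fraction of $Q_n(x;q)$, uniformly in $x$. Hence $J(y)\leq qy-\Ls(q)=\Phi(y)$. By semicontinuity, the inequality extends to the one-sided derivatives at any $q$. By convexity it extends to the interval between them, on which $\Phi$ is affine. This covers the domain of $\Phi$ except possibly its end points, which follow by semicontinuity again.

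Finally, substituting $q\to-2-q$ in the definition of $\Phi$ gives $\Phi(-y)=\Phi(y)+2y$.\qed

\subsection{Illustration: products of shears}\label{sec:ill}

Condition \eqref{eq:S} holds whenever $\mathcal S$ is unbounded and contains an elliptic matrix of infinite order. Indeed, the powers of this matrix are bounded, and bring any direction arbitrarily close to the most contracted direction of a matrix of large norm.

Consider the matrices discussed at the end of \cite{Tex20},
\[
M=\begin{pmatrix}1&0\\\vartheta&1\end{pmatrix}\begin{pmatrix}1&u\\0&1\end{pmatrix},
\]
with $\vartheta$ and $u$ independent, bounded and non-atomic. Their distribution is diffuse. The semigroup is unbounded: otherwise its closure would be a compact group containing a non-trivial shear. If $-4<\vartheta u<0$ with positive probability, the support contains elliptic matrices of infinite order, and the symmetry holds for all $q$ and $x$. If $\vartheta,u\geq0$, the vector $(1,0)$ is never shortened, and the symmetry fails. For these distributions, this confirms the role of the drift suggested in \cite{Tex20}.

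\section{Application to localisation theory}\label{sec:loc}

\subsection{The invariant measure: proof of Theorem~\ref{th:3}}

We use the standard contraction argument for a negative power of the distance $\delta(x,y)=|x\wedge y|$ between directions. The distribution of $M_1^{-1}$ is also diffuse, and generates an unbounded semigroup. Both $-2\alpha$ and $-2+2\alpha$ are negative. So Theorem~\ref{th:1} and \eqref{eq:sign} provide a $k$ such that
\begin{equation}\label{eq:k}
\sup_y\mean{|\Pi_k^{-1}y|^{-2\alpha}}<\frac14.
\end{equation}
Let $g$ be a value of $\Pi_k$, and put $y'=g^{-1}\cdot y$. We have $\delta(g\cdot x,y)=\delta(x,y')\,|g^{-1}y|/|gx|$. If $\delta(x,y')$ is smaller than a constant depending on $k$ and $B$, then $|gx|\leq2|gy'|=2/|g^{-1}y|$. In all cases, therefore,
\[
\delta(g\cdot x,y)^{-\alpha}\leq2\,|g^{-1}y|^{-2\alpha}\,\delta(x,y')^{-\alpha}+C_k.
\]
The numbers $I_n=\sup_y\int\mean{\delta(\Pi_n\cdot x,y)^{-\alpha}}\D x$ are finite because $\alpha<1$, and they satisfy $I_{n+k}\leq\frac12I_n+C_k$. For uniformly distributed $x$, the Ces\`aro means of the distributions of $\Pi_n\cdot x$ converge to the unique invariant measure. By lower semicontinuity,
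\begin{equation}\label{eq:Frost}
\sup_y\int|x\wedge y|^{-\alpha}\,\nu(\D x)\leq2C_k.
\end{equation}
This implies the theorem.\qed

\subsection{The Anderson model: proof of Theorem~\ref{th:4}}

The distribution of the matrices \eqref{eq:transfer} is diffuse, with $n=2$. Indeed, if $x=(x_1,x_2)$ with $x_1\neq0$, the direction $M_j\cdot x$ is an injective function of $V_j$. If $x_1=0$, one step leads to the previous case. The semigroup is unbounded, because $M^{-1}M'$ is a non-trivial shear for two different values of the potential.

(a) Fix $E$. The Lyapunov exponent is positive. By Oseledets' theorem there are, almost surely, solutions $\psi^\pm$ of $H\psi=E\psi$ which decay exponentially at $\pm\infty$, each unique up to a factor. For $n\geq0$, let $x$ and $y$ be the unit vectors along $(\psi^-_0,\psi^-_{-1})$ and $(\psi^+_{n+1},\psi^+_n)$, and put $\Pi=M_n\cdots M_0$.

These three objects depend on disjoint sets of sites, so they are independent. The distributions of $x$ and $y$ are the invariant measures for $M_j$ and for $M_j^{-1}$, and both satisfy \eqref{eq:Frost}. In particular the Wronskian of $\psi^\pm$ is almost surely non-zero. The Green's function $G(0,\cdot\,;E)$, that is, the square-summable solution $f$ of $(H-E)f=\delta_0$, is then given by
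\[
|G(0,n;E)|=\frac{|x_1|\,|y_2|}{|\Pi x\wedge y|}.
\]
We average over $y$ with \eqref{eq:Frost} for the upper bound, and use $|\Pi x\wedge y|\leq\|\Pi\|$ for the lower bound. This gives
\[
c\mean{\|\Pi_{n+1}\|^{-\alpha}}\leq\mean{|G(0,n;E)|^\alpha}\leq C\sup_xQ_{n+1}(x;-\alpha).
\]
By Theorem~\ref{th:1}, both sides have the rate $\Ls(-\alpha)=\Lambda_0(-\alpha)<0$.

The constants in the exponential upper bound depend only on $B$, on an integer $k$ satisfying \eqref{eq:k}, and on an integer $k'$ with $\sup_xQ_{k'}(x;-\alpha)<1/2$. These strict inequalities persist for nearby energies, so compactness gives uniformity in $E$. Negative $n$ follows by reflection.

(b) Let $\varrho$ be the spectral measure of $\delta_0$; its average is the density of states measure. Since $(H-E)f=\delta_0$, we have
\[
\varrho([E-h,E+h])\leq\min\{1,\,h^2\|f\|^2\}\leq h^\alpha\sum_n|G(0,n;E)|^\alpha.
\]
Averaging and using (a) shows that the IDoS is H\"older continuous of order $\alpha$. The Lyapunov exponent has the same property, by the Thouless formula and Privalov's theorem that the Hilbert transform preserves H\"older classes of order $\alpha\in(0,1)$.

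(c) If $\dist(E,\supp p)<2$, then $\supp p$ has uncountably many points in $(E-2,E+2)$. One of them gives an elliptic matrix of infinite order, so \eqref{eq:S} holds by Section~\ref{sec:ill}. Otherwise $|E-V_j|\geq2$ almost surely. The solution with initial vector $(1,0)$ then satisfies $|\psi_{j+1}|\geq|\psi_j|$, so \eqref{eq:S} fails. Theorem~\ref{th:2} completes the proof.\qed

\section{Conclusion}\label{sec:concl}

For compactly supported distributions on $\SL$, we have separated two causes for the failure of the symmetry $\Lambda(q)=\Lambda(-2-q)$. Atoms can make the negative moments too large, and a vector which cannot be made arbitrarily short makes them too small. When the distribution is diffuse and \eqref{eq:S} holds, neither occurs, and the symmetry is exact for all $q$ and all initial vectors, however singular the distribution is.

Several problems remain open.
\begin{enumerate}
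\item[(i)] For a purely discrete distribution, Theorem~\ref{th:1} has no content. Our argument needs arbitrarily many digits per step, and does not locate the boundary of the symmetric regime in that case.
\item[(ii)] The results hold on the exponential scale. We do not prove that $Q_n(x;-2)$ is bounded, that the invariant measure has a bounded density, or that the IDoS is Lipschitz. These are the natural questions at the end point $\alpha=1$.
\item[(iii)] Compactness of the support is used throughout. It would be useful to replace it by the finiteness of all moments of $\|M_1\|$.
\item[(iv)] For $2m\times2m$ symplectic matrices, the expected relation is $\Lambda(q)=\Lambda(-2m-q)$ \cite{Van10}. In dimension two, the second identity in \eqref{eq:pert} fixes in advance the level at which a digit becomes visible. In higher dimension several rates of expansion compete, and a substitute for this identity is needed.
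\end{enumerate}

\appendix
\section{Proof of the inequality \eqref{eq:cover}}\label{app}

Let $\mu$ be diffuse and satisfy \eqref{eq:S}.

\emph{Short arcs can be expanded.} By \eqref{eq:S} and compactness there are $r_0,p_0>0$ and $k_0$ with the following property. For each arc of length at most $r_0$ there is a $k\leq k_0$ such that, with probability at least $p_0$, $|\Pi_kx|\leq1/2$ on the whole arc. Its length is then multiplied by at least $4$. Hence an arc $\Gamma$ with $|\Gamma|\leq1/2$ reaches length at least $r_0$ within $C\ln(1/|\Gamma|)$ steps, with probability at least $|\Gamma|^C$.

\emph{The images of an open arc $J$ cover the circle.} Pick $x\in J$ and $g_r\in\mathcal S$ with $|g_rx|\to0$. Along a subsequence, $g_r/\|g_r\|$ converges to a matrix of rank one, with kernel $x$ and some image $z$. The images of the complement of $J$ then converge uniformly to $z$. So every $y\neq z$ lies in some $g_r\cdot J$. Since $\mu$ is diffuse, there is a $g\in\mathcal S$ with $g^{-1}\cdot z\neq z$, and then $z\in gg_r\cdot J$ for large $r$.

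Apply this to finitely many open arcs, chosen so that every arc of length $r_0$ contains one of them. By compactness there are $k_1$ and $p_1>0$ such that, for every arc $J$ of length at least $r_0$ and every $y$, $\Pro\{y\in\Pi_k\cdot J\}\geq p_1$ for some $k\leq k_1$. Combining the two steps gives, for all $y$,
\begin{equation}\label{eq:hit}
\sum_{k\leq C\ln(1/|\Gamma|)}\Pro\{y\in\Pi_k\cdot\Gamma\}\geq|\Gamma|^{C}.
\end{equation}

\emph{Comparison of the integrals.} We have
\[
Q_m(x)\geq\e^{-|q|Bk/2}\,Q_{m+k}(x)\geq\e^{-|q|Bk}\mean{Q_m(\Pi_k\cdot x)}.
\]
Integrating over $\Gamma$ and changing variables gives
\[
\int_\Gamma Q_m(x)\,\D x\geq\e^{-(|q|+1)Bk}\int Q_m(y)\,\Pro\{y\in\Pi_k\cdot\Gamma\}\,\D y.
\]
Summing over $k$ and using \eqref{eq:hit} proves \eqref{eq:cover}, with a larger constant $C$.\qed

\end{document}
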